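# EVERETT'S MULTIPLIER THEOREM BY DIRECT COMPARISON, AND A LIMIT ON FURTHER SHORTENING

Claude

*Autonomous unpublished manuscript*

Everett's main theorem says that a strategy maximizing a Lagrangian with nonnegative multipliers is optimal for the resources it consumes. We prove it at full strength by one comparison, with no rearrangement of terms. This removes the algebra from the original proof. The comparison is, however, the classical dominance argument of production theory, so we fall short of a proof strictly simpler than every known one. We show instead that, when the multipliers are fixed and the hypotheses are used as separate scalar inequalities, no proof by contradiction needs fewer of them or fewer pairwise combinations of them.

---

A LAGRANGE multiplier can be read as the price of a resource, and the Lagrangian as payoff less expenditure. EVERETT[1] observed that maximizing this quantity over an arbitrary set solves a constrained problem, with no continuity or convexity assumed. His proof is already short. It transposes the inequality expressing maximality, collects two sums into one, and discards a term of known sign. The usual proof of the 'Lagrangian sufficiency theorem' similarly inserts a multiplier term and later removes it (see reference 2 for equality constraints).

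These manipulations can be omitted, because a strategy that earns more and spends no more has a larger Lagrangian. That idea is old. It is the reason why profit maximization at positive prices is efficient, in the theory associated with KOOPMANS[3] (see also reference 4, Proposition 5.F.1). The closest result in multiobjective optimization is the passage from weighted sums to constrained problems in CHANKONG AND HAIMES,[5] which is Everett's theorem in other notation.†

We give the comparison in Everett's setting and then ask how much could still be removed. No cited result is used in any proof.

† The attributions to references 4 and 5 are from memory and have not been checked against the books.

## FORMULATION

Let $S$ be any set, whose elements are called *strategies*. A *payoff* $H$ and *resource functions* $C^1,\dots,C^n$ are arbitrary real valued functions on $S$. Given real multipliers $\lambda^1,\dots,\lambda^n$, the *Lagrangian* is

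$$L(x)=H(x)-\sum_{k=1}^n\lambda^kC^k(x).$$

## MAIN THEOREM AND ITS SCOPE

**THEOREM 1**

1. *The multipliers $\lambda^1,\dots,\lambda^n$ are nonnegative.*
2. *The strategy $x^*$ satisfies $L(x)\le L(x^*)$ for every $x\in S$.*

→ 3. *$H(x)\le H(x^*)$ for every $x\in S$ with $C^k(x)\le C^k(x^*)$ for all $k$.*

### Discussion

This is Theorem 1 of reference 1 with no added assumption. The set $S$ may have any cardinality, the functions may take either sign, multipliers may vanish, and the maximizer need not be unique.

## PROOF OF MAIN THEOREM

*Proof.* If some $x$ had $H(x)>H(x^*)$ and $C^k(x)\le C^k(x^*)$ for all $k$, then, since every $\lambda^k\ge0$,

$$H(x)-\sum_k\lambda^kC^k(x)\;>\;H(x^*)-\sum_k\lambda^kC^k(x^*),$$

contrary to hypothesis 2. ∎

The display is read term by term: on the left, the first term is larger and no subtracted term is larger. Nothing is transposed, collected, or cancelled.

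## THE PREMISE THEOREM

Simplicity has no agreed measure, but one can count the facts a proof uses and the number of times it combines them.

Fix $S$, two distinct strategies $x$ and $x^*$, and nonnegative multipliers. Regard the values of $H$ and the $C^k$ as free real variables. A proof by contradiction that $x$ does not improve on $x^*$ has the following *premises* available:

- $(N)$: $H(x)>H(x^*)$;
- $(R_k)$: $C^k(x)\le C^k(x^*)$, for each $k$;
- $(M_y)$: $L(y)\le L(x^*)$, for each $y\ne x^*$.

A *refutation* is a finite list of statements about these variables, ending in a contradiction. Each statement is either a premise or a valid consequence of at most two cited earlier statements. A step that cites two statements is a *combination*. Steps need not be linear, and steps citing fewer than two statements are not counted.

**THEOREM 2**

1. *The set $S$, the strategies $x\ne x^*$, and the nonnegative multipliers are fixed, and exactly $p$ multipliers are positive.*

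→ 2. *A set of premises is contradictory if and only if it contains $(N)$, $(M_x)$, and every $(R_k)$ with $\lambda^k>0$.*

→ 3. *The least number of combinations in a refutation is $p+1$.*

Thus the proof above, with its zero terms ignored, uses only premises that every refutation must use.

*Proof.* Start from $(N)$. For each $k$ with $\lambda^k>0$, subtract $\lambda^kC^k(x)$ on the left and $\lambda^kC^k(x^*)$ on the right. By $(R_k)$ the strict inequality persists. These $p$ combinations give $L(x)>L(x^*)$, and one more, with $(M_x)$, gives a contradiction. This is the proof of Theorem 1 taken one resource at a time. It shows that the listed premises and $p+1$ combinations suffice.

For each listed premise, we next give values that satisfy all the other premises. Every value not mentioned is zero.

- To omit $(N)$, take all values zero.
- To omit $(M_x)$, take $H(x)=1$.
- To omit $(R_j)$, where $\lambda^j>0$, take $H(x)=1$ and $C^j(x)=1/\lambda^j$. Then $L$ vanishes identically.

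A set lacking any listed premise is therefore consistent, which proves conclusion 2.

Finally, take any refutation and keep only its last statement and those on which that statement depends. Join each statement to those it cites. The resulting graph is connected. If $a$, $u$, and $b$ statements cite zero, one, and two others respectively, the graph has $a+u+b$ vertices and $u+2b$ edges. Hence $u+2b\ge a+u+b-1$, that is, $b\ge a-1$. Conclusion 2 gives $a\ge p+2$, so $b\ge p+1$. ∎

Everett's argument, recast as a refutation, also attains this minimum: add $\lambda^k$ times $(R_k)$ to $(M_x)$ for each positive multiplier, simplify, and compare with $(N)$. The saving over his proof lies entirely in the algebraic simplification, which Theorem 2 does not count. The theorem makes no claim about other measures of simplicity.

## ADDITIONAL REMARKS

### Approximate Maximizers

The same comparison gives Everett's epsilon theorem. Suppose that the multipliers are nonnegative and $L(x)<L(\bar x)+\epsilon$ for all $x$. A strategy with $H(x)\ge H(\bar x)+\epsilon$ and all $C^k(x)\le C^k(\bar x)$ would have $L(x)\ge L(\bar x)+\epsilon$. So no such strategy exists.

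### Nonlinear Lagrangians

Since the proof moves no terms, it does not need the Lagrangian to be a sum. Write $C=(C^1,\dots,C^n)$ and order vectors componentwise. Adapting Everett's term, call $\Phi:\mathbb R\times\mathbb R^n\to\mathbb R$ *fail-safe* if, for all $S$, $H$, and $C$, every maximizer $x^*$ of $\Phi(H(x),C(x))$ satisfies conclusion 3 of Theorem 1. Then $\Phi$ is fail-safe exactly when

$$h>h'\ \text{ and }\ c\le c'\quad\Longrightarrow\quad\Phi(h,c)>\Phi(h',c').\tag{$*$}$$

If $(*)$ holds, a strategy with more payoff than $x^*$ and no more of any resource has a larger value of $\Phi$, which is impossible. If $(*)$ fails at $(h,c)$ and $(h',c')$, let $S$ consist of two strategies with these payoffs and resources. The second maximizes $\Phi$, although the first earns more and uses no more.

So the one property of $L$ used in the main proof is also necessary. Everett's own extension, $\Phi(h,c)=h-G(c)$ with $G$ nondecreasing, is a special case. Monotonicity conditions of this kind are standard in multiobjective scalarization (see, for example, WIERZBICKI[6]), and no novelty is claimed for $(*)$.

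## EXAMPLE

A small example shows how Theorem 1 differs from the familiar statements about efficiency. Take one resource, the multiplier $\lambda=0$, and the strategies of Table I.

TABLE I

| Strategy | Payoff | Resource | Lagrangian |
|---|---|---|---|
| $x_1$ | 1 | 0 | 1 |
| $x_2$ | 1 | 1 | 1 |
| $x_3$ | 0 | 0 | 0 |

Strategy $x_2$ maximizes the Lagrangian and is optimal for its resource level. It is not efficient, since $x_1$ earns the same for less. Strategy $x_3$ is weakly efficient, meaning that no strategy is strictly better in both payoff and resource, but it is not optimal for its resource level.

Everett's conclusion therefore lies strictly between efficiency and weak efficiency. The main proof handles zero multipliers without a separate case because its strict inequality comes from the payoff, whose coefficient is always one.

## SUMMARY

Everett's main theorem follows in full generality from one term-by-term comparison. This dispenses with the algebra of the original proof, but it applies a classical argument and is not claimed to be simpler than that argument. For fixed multipliers, of which $p$ are positive, it uses $p+2$ scalar premises and $p+1$ combinations, and no refutation in the sense defined above uses fewer.
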